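\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\data}{\mathcal{X}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vT}{\mathbf{T}}
\newcommand{\ve}{\boldsymbol{\epsilon}}
\newcommand{\Emarg}{E_{\mathrm{marg}}}
\newcommand{\lbar}{\overline{\lambda}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Depth of the Well:\\ A Short Proof That Autonomous Diffusion Models\\
Follow the Marginal Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
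\maketitle

\begin{abstract}
Autonomous generative models use one vector field for all noise levels.
Sahraee-Ardakan, Delbracio and Milanfar explained this field through the
marginal energy $\Emarg=-\log p$, where $p$ is the density of the noisy data
averaged over noise levels. The field is a preconditioned gradient of $\Emarg$
plus a covariance term and a linear drift. The posterior of the noise level
concentrates near the data and in high dimensions, and the preconditioner
cancels the singularity of the energy.

We give a short, self-contained proof. Near the data, concentration is
equivalent to $p\to\infty$, which follows from Fatou's lemma. This takes a few
lines, treats finite sets and manifolds together, and needs weaker hypotheses.
In high dimensions, the moments of a chi variable replace a Laplace
approximation. One change of variables proves the cancellation, which was
originally derived formally. It also shows that one of the original assertions
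has to be corrected: for DDPM and Flow Matching the covariance term does not
vanish at the data. We compute its limit.
\end{abstract}

\section{Introduction}

Diffusion models \cite{sohl,ho,karras} and Flow Matching \cite{lipman} generate
samples by following a vector field that depends on the noise level. Blind
diffusion \cite{sun,kadkhodaie} and Equilibrium Matching \cite{wang} withhold
the noise level from the network and can still generate well. What does such an
autonomous field descend, and why does it stay bounded at the data?

Sahraee-Ardakan, Delbracio and Milanfar \cite{source} answer with the marginal
energy
\begin{equation}
\Emarg(\vu)=-\log p(\vu),\qquad p(\vu)=\int p(\vu|t)\,p(t)\,dt .
\end{equation}
Their main result, that autonomous generation is a Riemannian gradient flow on
$\Emarg$, is a chain of claims in their Sections 4 and 5. It rests on six
lemmas, a proposition and two further derivations (their Appendices A--E).
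Theorem~\ref{thm:main} below collects these claims with explicit hypotheses.
The proof has four steps.
\begin{enumerate}
\item \textbf{Decomposition Before Averaging:} We split the regression target
itself and then take its posterior mean.
\item \textbf{Concentration from Moments:} In high dimensions the posterior of
the noise level is dominated by the law of a rescaled inverse chi variable.
\item \textbf{Concentration from Depth:} Noise levels above any fixed threshold
have posterior mass $O(1/p(\vu))$, and $p(\vu)\to\infty$ at the data. This is
the main simplification. It removes the inverse-gamma lemma, the comparison of
mixture weights, the case distinction and the Laplace expansion of
\cite[Appendix B]{source}.
\item \textbf{Preconditioning by Rescaling:} One dominated-convergence argument
gives the size of the gradient, the gain, the covariance term and the field.
\end{enumerate}
No result of \cite{source} is used. Some of its assertions are false as
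written, and we prove them in corrected form. Section~\ref{sec:exact} gives the
counterexamples.

\section{Related Work}

\paragraph{Inferring the Noise Level.}
Sun et al.\ \cite{sun} introduced the affine framework used here, wrote the
autonomous target as a posterior average, and studied concentration of the
noise level for point masses. Kadkhodaie et al.\ \cite{kadkhodaie} prove
quantitative concentration for general data of low intrinsic dimension, with
noise levels bounded away from zero. Their high-dimensional setting is broader
than that of \cite{source} or ours. The inverse chi posterior of a Gaussian
scale is classical \cite{boxtiao}.

\paragraph{Energies and Potentials.}
The decomposition and its Riemannian reading are due to \cite{source}. For
additive noise, Querol et al.\ \cite{querol} show that the blind residual is
exactly a gain times the gradient of a variance-weighted energy, and Zhou et
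al.\ \cite{zhou} study gradient ascent on a variance-weighted density with a
positive noise floor. These weighted energies differ from $\Emarg$. Our use of
Fatou's lemma is the standard proof that potentials are lower semicontinuous
\cite{landkof}. Our change of variables is the usual rescaling behind Laplace's
method, and its scalar part appears in the proof of \cite[Lemma 5]{source}.

\paragraph{Autonomous Transport.}
Lee et al.\ \cite{lee} prove that autonomous Flow Matching transports noise
exactly to data on a smooth compact manifold of codimension at least two. They
also show that this field is of order one and points inward near the manifold,
so those two facts are not new here. We make no claim about the law of the
samples.

\section{Preliminaries: One Posterior for All Schedules}

Let $\vx\sim P$, $\ve\sim\mathcal N(0,I_D)$ and $t\sim p(t)\,dt$ on $[0,1]$ be
independent. The data law $P$ has support $\data\subset\R^D$ and finite second
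moment. The observation is $\vu=a(t)\vx+b(t)\ve$ and the regression target is
$c(t)\vx+d(t)\ve$. The least-squares predictors with and without access to $t$
are
\begin{equation}
f_t^*(\vu)=\E[c\vx+d\ve\mid\vu,t],\qquad f^*(\vu)=\E[c\vx+d\ve\mid\vu].
\end{equation}
We assume that $a,b,c,d$ are continuous, $a>0$ on $[0,1)$, $b$ is strictly
increasing with $b(0)=0$, and $(1-a)/b$ has a finite limit $\kappa$ as $t\to0$.
In particular $|1-a|\le Cb$. Throughout, $C$ is a positive constant that may
change from line to line.

For fixed $\vu$ we regard $\ve=(\vu-a\vx)/b$ as a function of $(t,\vx)$. Then
$p(\vu|t)=\int w\,dP$, and Bayes' rule reads
\begin{equation}\label{eq:bayes}
\E[\phi\mid\vu]=\frac1{p(\vu)}\iint\phi\,w\,dP\,p(t)\,dt,
\qquad w=(2\pi b^2)^{-D/2}e^{-\|\ve\|^2/2}.
\end{equation}
Put $E_t=-\log p(\cdot|t)$ and $\lambda=b(da-cb)/a$. Following \cite{source},
define the mean gain, the mean drift and the transport correction by
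\begin{equation}
\lbar=\E[\lambda\mid\vu],\qquad \overline c=\E[c/a\mid\vu],\qquad
\vT=\Cov(\lambda,\nabla E_t\mid\vu).
\end{equation}
Whenever these three quantities appear we assume $\E|c/a|<\infty$, so that they
exist. Statements about $f^*$ or $\Emarg$ alone do not use this assumption.

Call $\vx_0\in\data$ a \emph{regular point of codimension $k\ge1$} if, near
$\vx_0$, the law $P$ has a continuous positive density on an embedded $C^1$
submanifold of codimension $k$ through $\vx_0$. Every point of a finite data set
is regular with $k=D$. For $\vu\notin\data$ choose a nearest point
$\vy\in\data$ and write
\[
r=\|\vu-\vy\|,\qquad \vn=(\vu-\vy)/r .
\]
The prior has \emph{exponent $\gamma>0$} if $b(t)$ has density
$b^{\gamma-1}\ell(b)$ near zero, with $0<\ell(0+)<\infty$.
Table~\ref{tab:models} lists the four models of \cite{source}.

\begin{table}[h]
\centering
\caption{Standard models. The exponent $\gamma$ is for a continuous prior with
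$p(0)>0$. For DDPM, $1-\bar\alpha_t$ is $C^1$ with positive derivative at $0$.
For EDM we take $\sigma_t=t$.}
\label{tab:models}
\begin{tabular}{lccccccc}
\toprule
\textbf{Model}&$a$&$b$&$c$&$d$&$\lambda$&$\kappa$&$\gamma$\\
\midrule
DDPM&$\sqrt{\bar\alpha_t}$&$\sqrt{1-\bar\alpha_t}$&$0$&$1$&$b$&$0$&$2$\\
EDM&$1$&$t$&$1$&$0$&$-t^2$&$0$&$1$\\
Flow Matching (FM)&$1-t$&$t$&$-1$&$1$&$t/(1-t)$&$1$&$1$\\
Equilibrium Matching (EqM)&$1-t$&$t$&$-t$&$t$&$t^2/(1-t)$&$1$&$1$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Depth of the Marginal Energy}

In \cite{source} the posterior is first identified approximately, then shown to
collapse, and the infinite well of $\Emarg$ is inferred from the collapse. The
opposite order is shorter. A Gaussian density of width at least $b(\delta)$ is
bounded, so for $0<\delta<1$,
\begin{equation}\label{eq:tail}
\Pr(t\ge\delta\mid\vu)=\frac1{p(\vu)}\int_\delta^1p(\vu|t)\,p(t)\,dt
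\ \le\ \frac{(2\pi b(\delta)^2)^{-D/2}}{p(\vu)} .
\end{equation}
For small $\delta$ the integral is also positive and continuous in $\vu$.
Hence, as $\vu\to\vx_0$, \emph{the posterior collapses to $t=0$ if and only if
$\Emarg(\vu)\to-\infty$.} A lower bound on $p$ is therefore all we need, and
Fatou's lemma lets us check it at the single point $\vx_0$.

\section{The Autonomous Field as a Preconditioned Gradient}

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] \textbf{Decomposition.} For $\vu\notin\data$ we have
$\nabla\Emarg=\E[\nabla E_t\mid\vu]$ and
\begin{equation}\label{eq:decomp}
f^*(\vu)=\E[f_t^*(\vu)\mid\vu]=\lbar\,\nabla\Emarg+\vT+\overline c\,\vu .
\end{equation}
The same holds at any $\vu\in\data$ where these posterior means exist and $p$
can be differentiated under the integral sign.

\item[(b)] \textbf{High dimensions.} Let $V\subset\R^D$ be a subspace of fixed
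dimension and let $D\to\infty$. Let $P$ be a fixed probability law on $V$, or
Lebesgue measure on $V$ with $a\equiv1$. Suppose that the projection of $\vu$
on $V$ is fixed and that
\[
\hat\sigma:=\operatorname{dist}(\vu,V)/\sqrt{D-\dim V}\to\sigma_0>0 .
\]
If the prior density of $b$ is bounded, and bounded away from zero near
$\sigma_0$, then $\E[(b-\hat\sigma)^2\mid\vu]=O(1/D)$. If also $\lambda$ is
bounded on the support of the prior, then $\vT\to0$.

\item[(c)] \textbf{Proximity.} Let $\vx_0$ be regular of codimension $k$ and
suppose that $\E[b^{-k}]=\infty$. As $\vu\to\vx_0$ outside $\data$, we have
$\Emarg(\vu)\to-\infty$, and $p(t|\vu)$ converges weakly to the point mass at
$0$.

\item[(d)] \textbf{Preconditioning.} Let $\vx_0$ be regular of codimension $k$,
let the prior have exponent $\gamma$, and suppose that $m:=k-\gamma>0$. As
$\vu\to\vx_0$ outside $\data$,
\begin{equation}\label{eq:sing}
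\|\nabla\Emarg\|\asymp1/r,\qquad r\langle\vn,\nabla\Emarg\rangle\to m,
\qquad f^*=O(1).
\end{equation}
If $\lambda=O(b^q)$ as $t\to0$ for some $q<m$, then $\lbar=O(r^q)$, and both
$\lbar\,\nabla\Emarg$ and $\vT$ are $O(r^{q-1})$. If moreover $\lambda/b^q$ has
a nonzero limit, then $|\lbar|\asymp r^q$ and
\begin{equation}\label{eq:ratio}
\frac{\langle\vn,\vT\rangle}{\langle\vn,\lbar\,\nabla\Emarg\rangle}\to-\frac qm .
\end{equation}
\end{enumerate}
\end{theorem}

The four parts are proved in Appendices~\ref{app:a}--\ref{app:d}.

\subsection{The Three Terms}

Part (a) is the decomposition of \cite[Appendix D]{source}. The algebra is
theirs, done before averaging: the target equals $\lambda\ve/b+(c/a)\vu$, and
$\ve/b=-\nabla_\vu\log w$. Their formulas in terms of the denoiser follow from
$\E[\ve\mid\vu,t]=(\vu-a\,\E[\vx\mid\vu,t])/b$.

\subsection{Regime I: Large Codimension}

The Lebesgue case of (b) gives \cite[Proposition 1]{source}. If $\vu$ is drawn
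at noise level $\sigma_0$, then $\hat\sigma\to\sigma_0$ by the law of large
numbers, so the posterior concentrates at the true level. The other case allows
any schedule and any fixed data law, curved or discrete, placed in a growing
ambient space. The limit $\vT\to0$ is asserted in \cite{source}. It needs an
argument beyond concentration, because $\|\nabla E_t\|$ grows like $\sqrt D$.

\subsection{Regime II: Small Distance}

Part (c) replaces \cite[Lemmas 4--6]{source}. The arguments there take
$a\equiv1$, a finite set or a $C^2$ manifold with $k>2$, and a prior density of
$v=b^2$ that is bounded below near zero. Such a prior satisfies
$\E[b^{-k}]\ge C^{-1}\int_0^\delta v^{-k/2}dv=\infty$ already for $k\ge2$. If
$\data$ is compact and all its points are regular of codimension $k$, passing
to subsequences shows that (c) and (d) hold uniformly as $r\to0$.

Part (d) proves the cancellation that \cite[Appendix E]{source} derives formally
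for finite data. Since $\lambda=O(b)$ for every target, the preconditioned
gradient and the correction are bounded whenever $m>1$. For $k>2$ this covers
all of Table~\ref{tab:models} except DDPM with $k=3$, where the claim is false.
For EDM and EqM with $k>2$, the choice $q=3/2$ gives $\vT\to0$. For DDPM and FM
we have $q=1$, and \eqref{eq:ratio} shows that $\vT$ stays of order one.

The gradient-flow picture survives this correction. When $\kappa=0$, the proof
gives \eqref{eq:ratio} for the whole vectors:
\begin{equation}\label{eq:flow}
f^*-\overline c\,\vu=\Bigl(1-\frac qm\Bigr)\lbar\,\nabla\Emarg+o(r^{q-1}).
\end{equation}
Thus the correction only multiplies the conformal factor by a constant, which
tends to $1$ as the codimension grows. Appendix~\ref{app:models} computes the
limit of each of the four fields and shows that isolated data points are
attractors.

\section{Consequences for the Stability of Sampling}

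The second subject of \cite{source} is the drift error
$\Delta\mathbf v=|\nu|\,\|f^*-f_t^*\|$, where
$\nu=(\dot ba-\dot ab)/(ad-bc)$ multiplies the network output in the sampler.
We evaluate it along the noising paths of a data point.

\begin{proposition}\label{prop:stab}
Let $\data$ be finite, let the prior have exponent $\gamma<D$, and put
$m=D-\gamma$. Fix $\vx_0\in\data$ and $\ve_0\ne\kappa\vx_0$. At
$\vu=a(t)\vx_0+b(t)\ve_0$, as $t\to0$:
\begin{itemize}
\item \textbf{Noise prediction} with $\kappa=0$ has
$\|f^*-f_t^*\|\to\bigl|\E\chi_m-\|\ve_0\|\bigr|$. For DDPM, $\nu\asymp1/b$, so
$\Delta\mathbf v\to\infty$ for almost every $\ve_0$.
\item \textbf{Signal prediction} has $\|f^*-f_t^*\|=O(b^m)$. So
$\Delta\mathbf v\to0$ if $\nu=o(b^{-m})$, as for EDM with $D>2$.
\item \textbf{Velocity prediction} (FM) has $\nu=1$ and
$\Delta\mathbf v=O(1)$.
\end{itemize}
\end{proposition}

Here $\chi_m$ has density proportional to $z^{m-1}e^{-z^2/2}$ on $(0,\infty)$.
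The proof is in Appendix~\ref{app:e}. The three verdicts agree with
\cite{source}, but two details differ. The signal error decays polynomially,
not exponentially: for two data points its order is exactly $b^m$. Also, noise
prediction with $a\equiv1$ and $b=t$ has $\nu=1$, so its drift error is bounded
along these paths.

\section{Verification on Exact Examples}\label{sec:exact}

The following examples explain where Theorem~\ref{thm:main} departs from the
wording of \cite{source}.

\paragraph{The Correction Need Not Vanish.}
Take one data point at the origin of $\R^3$, with $a\equiv1$, $b=t$ uniform on
$[0,1]$, and target $\ve$. Then $z=r/t$ has posterior density
$ze^{(r^2-z^2)/2}$ on $(r,\infty)$. With
$R=e^{r^2/2}\int_r^\infty e^{-z^2/2}dz$, direct integration gives
\[
\nabla\Emarg=\frac{2+r^2}r\,\vn,\qquad \lbar=rR,\qquad f^*=(r+R)\vn,\qquad
\vT=\bigl(r-(1+r^2)R\bigr)\vn .
\]
So $\|\vT\|\to\sqrt{\pi/2}$ although the posterior collapses. This contradicts
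\cite[Section 5.3]{source} and agrees with \eqref{eq:ratio} for $q=1$, $m=2$.

\paragraph{Collapse Needs Enough Mass.}
The statement of \cite[Lemma 5]{source} allows uniform $t$ and $b=t^{1/(2D)}$.
Then $p(\vu)\le(2\pi)^{-D/2}\int_0^1t^{-1/2}dt$, and by \eqref{eq:tail} there
is no collapse. Its proof uses a lower bound on the density of $b^2$, which
fails here. Likewise \cite[Lemma 6]{source} tacitly uses a positive data
density. If the density vanishes near $\vx_0$, then $p$ is bounded there by
Lemma~\ref{lem:gauss}.

\paragraph{The Gain Can Be Too Large.}
For DDPM with $k=3$ we have $m=1$. For $0<q<1$, Jensen's inequality and
Lemma~\ref{lem:limit} give
$\lbar/r\ge\E[(b/r)^q\mid\vu]^{1/q}\to(\E\chi_1^{-q})^{1/q}$. The right side
tends to infinity as $q\uparrow1$. Hence $\lbar\,\nabla\Emarg$ and $\vT$ are
unbounded, although their sum $f^*$ is bounded.

\paragraph{The Gain Can Be Infinite.}
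For FM and EqM with $t$ uniform on $[0,1]$, the posterior density is positive
at $t=1$, where $\lambda\sim1/(1-t)$. So $\lbar=\infty$ and \eqref{eq:decomp}
has no meaning. Stopping the prior short of $t=1$ restores
$\E|c/a|<\infty$ and makes $\lambda$ bounded. Part (c), \eqref{eq:sing} and
Appendix~\ref{app:models} need no such cutoff.

\section{Conclusion}

The collapse of the posterior near the data is equivalent to the infinite depth
of the marginal energy, and the depth follows from Fatou's lemma. The finer
claims follow from the law of one ratio, the distance to the data divided by
the noise level. This ratio concentrates when the codimension is large. In fixed
codimension it stays random up to the data, which is why the transport
correction can persist.

\appendix
\part*{Appendices}

\section{Derivation of the Decomposition}\label{app:a}

\begin{lemma}[Gaussian Bound]\label{lem:gauss}
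For $\vu$ in a bounded set and all $t>0$ and $\vx$,
\begin{equation}\label{eq:gauss}
\min(1,\|\vu-\vx\|)\le Cb\,(1+\|\ve\|).
\end{equation}
Hence, for every $\eta>0$ and $j\in\R$, the function $b^j(1+\|\ve\|)w$ is
bounded on the set where $\|\vu-\vx\|\ge\eta$ or $b\ge\eta$.
\end{lemma}

\begin{proof}
Recall that $|1-a|\le Cb$. If $a\ge1/2$, use $a(\vu-\vx)=b\ve-(1-a)\vu$. If
$a<1/2$, then $b$ is bounded below. This proves \eqref{eq:gauss}. On the stated
set we have $1/b\le C(1+\|\ve\|)$ and $b\le b(1)$, and $e^{-\|\ve\|^2/2}$
absorbs every power of $1+\|\ve\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Near a point outside $\data$, both $w$ and $\nabla_\vu w=-w\ve/b$ are bounded
by Lemma~\ref{lem:gauss}. Differentiating under the integral gives Tweedie's
formula \cite{efron} and its average over $t$:
\begin{equation}\label{eq:score}
\nabla E_t=\E[\ve/b\mid\vu,t],\qquad
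\nabla\Emarg=\E[\nabla E_t\mid\vu]=\E[\ve/b\mid\vu].
\end{equation}
Since $c\vx+d\ve=\lambda\ve/b+(c/a)\vu$, we have
$f_t^*=\lambda\nabla E_t+(c/a)\vu$. Average over $t$ and use
$\E[\lambda\nabla E_t\mid\vu]=\lbar\,\nabla\Emarg+\vT$. The formula for $f_t^*$
holds at every $\vu$, so the same averaging applies on $\data$ under the stated
proviso.
\end{proof}

\section{Concentration in Large Codimension}\label{app:b}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In this proof $r\vn$ is the component of $\vu$ orthogonal to $V$, with
$\|\vn\|=1$, so $r^2\asymp D$. Let $\ve_V$ be the projection of $\ve$ on $V$
and let $\rho$ be the prior density of $b$. The posterior of $(b,\vx)$ is
proportional to
\[
\rho(b)\,e^{-\|\ve_V\|^2/2}\,dP(\vx)\ \cdot\ b^{-D}e^{-r^2/2b^2}\,db .
\]
Normalized on $(0,\infty)$, the second factor is the law of $r/Z$ with
$Z\sim\chi_{D-1}$. We have $\E Z^2=D-1$, $\Var Z^2=2(D-1)$ and
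$\E Z^{-2}=1/(D-3)$, and Jensen's inequality gives $\E Z^{-1}\ge D^{-1/2}$. So
\begin{equation}\label{eq:chi}
\E\bigl(r/Z-r/\sqrt D\bigr)^2\le\frac{r^2}{D-3}-\frac{r^2}D=O(1/D).
\end{equation}
As $r/\sqrt D=\hat\sigma+O(1/D)$, it follows that $r/Z\to\sigma_0$ in
probability.

The first factor does not depend on $D$. Its integral over $\vx$ is bounded
below for $b$ near $\sigma_0$, so the normalizing constant stays bounded below.
Its integral against $1+\|\ve_V\|^2$ is bounded above for all $b$. Hence, for
large $D$ and all $\phi\ge0$,
\begin{equation}\label{eq:dom}
\E\bigl[(1+\|\ve_V\|^2)\,\phi(b)\mid\vu\bigr]\le C\,\E\,\phi(r/Z).
\end{equation}
Together with \eqref{eq:chi}, this gives
$\E[(b-\hat\sigma)^2\mid\vu]=O(1/D)$.

For either choice of $P$ we have $\nabla E_t=\E[\ve/b\mid\vu,t]$, so
$\vT=\Cov(\lambda,\ve/b\mid\vu)$. Since $\ve/b=(r/b^2)\vn+\ve_V/b$,
\eqref{eq:dom} gives
\[
\E\Bigl[\bigl\|\ve/b-(D-1)\vn/r\bigr\|^2\Bigm|\vu\Bigr]
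\le C\,\frac{\Var Z^2+\E Z^2}{r^2}=O(1).
\]
By Cauchy--Schwarz, $\|\vT\|^2\le C\Var(\lambda\mid\vu)$. This tends to zero,
because $\lambda$ is a bounded function of $b$ that is continuous at
$\sigma_0$.
\end{proof}

\section{Concentration Near the Data}\label{app:c}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By regularity, the ball $\|\vx-\vx_0\|\le b$ has $P$-mass at least $b^{D-k}/C$.
On this ball $\|\vx_0-a\vx\|\le b+|1-a|\,\|\vx\|\le Cb$. Hence
$p(\vx_0|t)\ge b^{-k}/C$. Each $p(\cdot|t)$ is continuous, so Fatou's lemma
gives
\[
\liminf_{\vu\to\vx_0}p(\vu)\ \ge\ \int p(\vx_0|t)\,p(t)\,dt\ \ge\
\E[b^{-k}]/C=\infty .
\]
By \eqref{eq:tail}, $\Pr(t\ge\delta\mid\vu)\to0$ for every $\delta>0$.
\end{proof}

Only the lower bound on the mass of balls was used. The proof therefore applies
also to corners, unions of manifolds and fractal sets that satisfy this bound.

\section{Low-Noise Limits by One Change of Variables}\label{app:d}

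Assume the hypotheses of (d). Every sequence $\vu\to\vx_0$ outside $\data$ has
a subsequence along which $\vn$ converges, so it suffices to treat sequences
with $\vn\to\vn_0$. Since $\vn$ is normal to $\data$ at $\vy$, the limit $\vn_0$
is normal at $\vx_0$. Split $\vx_0=\vx_0^\parallel+\vx_0^\perp$ into its tangent
and normal parts and put $\vh=\kappa\vx_0^\perp$. Let $Z>0$ have density
proportional to
\[
z^{m-1}e^{-\|z\vn_0+\vh\|^2/2}.
\]
If $\kappa=0$, then $Z\sim\chi_m$.

\begin{lemma}[Posterior Limit]\label{lem:limit}
The quantity $r^mp(\vu)$ has a finite positive limit. Let $F(\ve,\vx)$ be
affine and let $q<m$. Let $\theta(t)$ be $O(b^q)$ as $t\to0$ and integrable
under the prior away from $0$. Then $\E[\theta F\mid\vu]=O(r^q)$. If
$\theta/b^q\to\theta_0$, then
\begin{equation}\label{eq:limit}
r^{-q}\,\E[\theta F\mid\vu]\to
\theta_0\,\E\bigl[Z^{-q}F(Z\vn_0+\vh,\vx_0)\bigr].
\end{equation}
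\end{lemma}

\begin{proof}
In a neighborhood $U$ of $\vx_0$ of diameter less than $1$, parametrize $\data$
by a bi-Lipschitz $C^1$ map $\psi$ on an open ball of $\R^{D-k}$, with
$\psi(0)=\vx_0$. In this chart $P$ has a bounded, continuous, positive density
$\omega$, and $\vy=\psi(\xi)$ with $\xi\to0$. (For an isolated point, $\omega$
is its mass and the variable $g$ below is absent.) Fix $\eta>0$ such that
$\ell$ and $\theta/b^q$ are bounded for $b<\eta$.

Let $I=\iint\theta Fw\,dP\,p(t)\,dt$. By Lemma~\ref{lem:gauss}, the region where
$\vx\notin U$ or $b\ge\eta$ contributes $O(1)$. On the rest, substitute
\[
b=r/z,\qquad \vx=\psi(\xi+bg).
\]
The likelihood, the prior and the chart contribute the factor
$b^{-D}\,b^{\gamma-1}\,b^{D-k}\,|db|=r^{-m}z^{m-1}dz$. Thus
\begin{equation}\label{eq:rescaled}
(2\pi)^{D/2}r^{m-q}I=o(1)+\iint\frac{\theta}{b^q}\,\ell(b)\,\omega(\xi+bg)\,
F(\ve,\vx)\,z^{m-q-1}e^{-\|\ve\|^2/2}\,dg\,dz .
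\end{equation}
Each fixed $(z,g)\in(0,\infty)\times\R^{D-k}$ eventually lies in the domain of
integration, and there $\vx\to\vx_0$ and
\[
\ve=z\vn-\frac{\psi(\xi+bg)-\psi(\xi)}b+\frac{1-a}b\,\vx
\ \to\ (z\vn_0+\vh)+\bigl(\kappa\vx_0^\parallel-\psi'(0)g\bigr).
\]
Since $\vy$ is a nearest point, $bz=r\le\|\vu-\vx\|$ and
$b\|g\|\le C\|\vx-\vy\|\le2C\|\vu-\vx\|$. So \eqref{eq:gauss} gives
$z+\|g\|\le C(1+\|\ve\|)$. The integrand in \eqref{eq:rescaled} is therefore
bounded in norm by $Cz^{m-q-1}e^{-z-\|g\|}$, which is integrable because $q<m$.
This shows that $r^{m-q}I$ is bounded.

If $\theta/b^q\to\theta_0$, dominated convergence applies. The two brackets in
the limit of $\ve$ are orthogonal. Under the integral over $g$ the second is a
centered Gaussian, so it drops out of the affine function $F$. Hence
\[
r^{m-q}I\to K\theta_0\int_0^\infty z^{m-q-1}F(z\vn_0+\vh,\vx_0)\,
e^{-\|z\vn_0+\vh\|^2/2}\,dz,
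\]
where $K>0$ does not depend on $\theta$, $q$ or $F$. The case $\theta=F=1$,
$q=0$ is the claim about $p(\vu)$. Dividing by it gives the other two claims.
\end{proof}

\subsection{The Gradient, the Gain and the Correction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
For $q<m$, the function $z^{m-q}e^{-\|z\vn_0+\vh\|^2/2}$ vanishes at $0$ and at
$\infty$. Its derivative integrates to zero, that is,
\begin{equation}\label{eq:parts}
\E\bigl[Z^{1-q}\langle\vn_0,Z\vn_0+\vh\rangle\bigr]=(m-q)\,\E Z^{-q}.
\end{equation}
By \eqref{eq:score} and Lemma~\ref{lem:limit} with $\theta=1/b$, we have
$r\nabla\Emarg\to\E[Z(Z\vn_0+\vh)]$. Its component along $\vn_0$ is $m$, by
\eqref{eq:parts} with $q=0$. The choices $(\theta,F)=(c,\vx)$ and $(d,\ve)$ give
$f^*=O(1)$. This proves \eqref{eq:sing}.

The choices $(\theta,F)=(\lambda,1)$ and $(\lambda/b,\ve)$ give $\lbar=O(r^q)$
and
\[
\lbar\,\nabla\Emarg+\vT=\E[\lambda\ve/b\mid\vu]=O(r^{q-1}),
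\]
and the stated bounds follow. If $\lambda/b^q\to\lambda_0\ne0$, the same choices
and \eqref{eq:parts} give
\[
r^{-q}\,\lbar\to\lambda_0\E Z^{-q},\qquad
r^{1-q}\langle\vn,\lbar\,\nabla\Emarg+\vT\rangle\to(m-q)\lambda_0\E Z^{-q}.
\]
Since $r^{1-q}\langle\vn,\lbar\,\nabla\Emarg\rangle\to m\lambda_0\E Z^{-q}$, we
obtain \eqref{eq:ratio}. If $\kappa=0$, the limits of $r\nabla\Emarg$ and
$r^{1-q}\E[\lambda\ve/b\mid\vu]$ are multiples of $\vn_0$, which gives
\eqref{eq:flow}.
\end{proof}

\subsection{The Four Architectures}\label{app:models}

Substituting Table~\ref{tab:models} into \eqref{eq:limit} gives
\begin{align*}
\text{DDPM } (m>0):&& f^*=\E[\ve\mid\vu]&\to\E[Z]\,\vn_0,\\
\text{FM } (m>0):&& f^*=\E[\ve-\vx\mid\vu]&\to\E[Z]\,\vn_0-\vx_0^\parallel,\\
\text{EDM } (m>1):&& (\vu-f^*)/r=\E[b\ve\mid\vu]/r&\to\vn_0,\\
\text{EqM } (m>1):&& f^*/r=\E[b(\ve-\vx)\mid\vu]/r&\to
\vn_0-\E[Z^{-1}]\,\vx_0^\parallel .
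\end{align*}
Each limit has a positive component along $\vn_0$. Near an isolated data point,
the flow $\dot\vu=-f^*$ therefore satisfies $\dot r\le-1/C$ for DDPM and FM, and
$\dot r\le-r/2$ for EqM. For EDM, the flow $\dot\vu=f^*-\vu$ satisfies
$\dot r\le-r/2$. In each case the point attracts a neighborhood of itself.

\section{Derivation of the Drift Errors}\label{app:e}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Along the path, $r/b\to\|\ve_0-\kappa\vx_0\|>0$. At the true level $t$, the
point $\vx_0$ has $w\asymp b^{-D}$. Every other data point has
$(1+\|\ve\|)w=O(b^j)$ for all $j$, by Lemma~\ref{lem:gauss}. Hence
\[
f_t^*=c\vx_0+d\ve_0+O(b^j)\quad\text{for all }j .
\]
For noise prediction with $\kappa=0$, \eqref{eq:limit} gives
$f^*\to\E[\chi_m]\,\ve_0/\|\ve_0\|$. For DDPM, $a^2+b^2=1$ gives
$\nu=\dot b/a^2\asymp1/b$.

For signal prediction, $\|f^*-\vx_0\|\le C\Pr(\vx\ne\vx_0\mid\vu)$. By
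Lemmas~\ref{lem:gauss} and~\ref{lem:limit}, this probability is
$O(1/p(\vu))=O(b^m)$. With two data points both bounds are sharp, because the
other point contributes a positive limit to $p(\vu)$. For EDM, $\nu=-1/b$ and
$m=D-1$.

For FM, $\nu=1$, the field $f_t^*$ is bounded by the display above, and $f^*$ is
bounded by \eqref{eq:sing}.
\end{proof}

\end{document}
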